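# Convergent Privacy for Multi-layer GNNs beyond Contractive Message Passing: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private graph neural networks (GNNs) commonly add Gaussian noise after each message-passing layer and then project each node embedding onto the unit ball. Zheng, Li, Li and Wang showed that the privacy cost of the final embeddings converges with depth if the layers have Lipschitz constant $\gamma<1$. This condition excludes sum aggregation and undamped graph convolution.

In this paper, we determine when the privacy cost converges. For embedding dimension $d$ and noise scale $\sigma$, arbitrary nonlinear $\gamma$-Lipschitz layers admit a guarantee uniform in depth and graph size if and only if $\gamma<\gamma^*$. We characterize $\gamma^*$ exactly. It always exceeds $1$ and equals $(1+O(d^{-1/2}))\max\{1,\sigma\sqrt d\}$. If the layers have sensitivity $\Delta$ and output rows of norm at most $b$, then
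$$\sigma=\Delta/\mu+\sqrt{\gamma(\gamma+b)/(d-2)}$$
gives $\mu$-Gaussian differential privacy at every depth, for every $\gamma$. The underlying bound strictly improves the earlier one when $\gamma<1$ and is asymptotically exact, including its constant. Plain sum aggregation on trees already exhibits the threshold.

## I. Introduction

GNNs compute node representations by repeatedly exchanging messages along edges. These representations can reveal the edges and features from which they were computed. Differential privacy (DP) limits this leakage, and *perturbed message passing* [1] enforces it by adding noise at every layer. Under composition, the Rényi privacy cost of $K$ layers is $K$ times that of one.

Zheng et al. [2] removed this growth for contractive layers. Their main theorem [2, Theorem 3], obtained from shifted interpolation [3], concerns layers with sensitivity $\Delta$ and Lipschitz constant $\gamma<1$. It states that the last layer satisfies Rényi DP of every order $\alpha$ with budget
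$$\frac{\alpha\Delta^2}{2\sigma^2}H_K(\gamma),\qquad H_K(\rho):=\frac{\big(\sum_{j=0}^{K-1}\rho^j\big)^2}{\sum_{j=0}^{K-1}\rho^{2j}}=\frac{1-\rho^K}{1+\rho^K}\,\frac{1+\rho}{1-\rho}.\tag{1}$$
Since $H_K(1)=K$, the gain disappears at $\gamma=1$. General convergent bounds for $\gamma\ge1$ [3]–[6] depend on the diameter of the state space, which is $2\sqrt n$ for $n$ nodes. This leads to the following question:

*How **expansive** can the layers be while the privacy budget stays bounded in both the depth and the size of the graph?*

### A. Overview of the Privacy Analysis

The proof of (1) uses only that the projection is $1$-Lipschitz. We use its actual form, a projection of each node onto a ball. Noise followed by this projection contracts distances between distributions by a factor $\kappa<1$, which is about $1/(\sigma\sqrt d)$ in high dimension. We prove that $\gamma$ can be replaced by $\gamma\kappa$ in (1).

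The difficulty is that our Gaussian DP argument needs the contraction to hold with probability one. Giving two executions the same noise does not achieve this. We construct a different coupling, which moves the direction of an embedding first and its length second.

### B. Threshold and Optimality

We complement the upper bounds with mechanisms that store a signal across many nodes and amplify it at each layer. They locate the threshold exactly and show that the new bound is asymptotically attained.

***Contribution.*** Our results are as follows.

1. A Gaussian DP bound for arbitrary Lipschitz layers, under any adjacency relation, with a depth-independent noise calibration (Theorem 1 and Corollary 1).
2. A necessary and sufficient condition for convergent privacy (Theorem 2), and an asymptotically matching lower bound on the budget (Theorem 3).
3. The same transition for sum aggregation under the change of one edge (Theorem 4).

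**Table I. Comparison between privacy analyses.** The last column is the factor multiplying the one-layer budget.

| Analysis | Layers | Factor for large $K$ |
|---|---|---|
| Composition [1] | any $\gamma$ | $K$ |
| Bounded domain [3], [4] | $\gamma\le1$ | $O(1+\sqrt n/\Delta)$ |
| CARIBOU [2] | $\gamma<1$ | $(1+\gamma)/(1-\gamma)$ |
| Theorem 1 | $\gamma\kappa_\infty<1$, e.g. $\gamma(\gamma+b)<(d-2)\sigma^2$ | $(1+\gamma\kappa_\infty)/(1-\gamma\kappa_\infty)$ |

## II. Preliminary

### A. Perturbed Message Passing

Throughout, $d\ge3$ and $\sigma>0$. Let $B$ and $\mathbb S$ be the closed unit ball and unit sphere of $\mathbb R^d$. Let $\Pi(w)=w/\max\{1,|w|\}$, with Jacobian $\Pi'$. On matrices, $\Pi$ acts row by row and $\|\cdot\|$ is the Frobenius norm. The letter $Z$ denotes standard Gaussian noise. On a graph $G$ with $n$ nodes, the mechanism starts from $X^{(0)}\in B^n$ and computes
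$$X^{(k)}=\Pi\big(\mathrm{MP}_{G,k}(X^{(k-1)})+\sigma Z^{(k)}\big),\qquad k=1,\dots,K,\tag{2}$$
with independent noises. The bound (1) allows any convex constraint set. We treat $B^n$, the one used by the CARIBOU framework of [2].

### B. Differential Privacy for GNNs

Fix a symmetric adjacency relation between graphs on the same vertex set. Examples are changing one edge, or replacing the edges and features of one node.

A mechanism is $(\alpha,\epsilon)$-Rényi DP (RDP) [7] if its output laws on adjacent graphs have order-$\alpha$ Rényi divergence at most $\epsilon$. This implies $(\epsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP. It is $\mu$-Gaussian DP (GDP) if, at every significance level, testing between these laws is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. We use the following facts from [8].

- Shifting $\mathcal N(0,\sigma^2I)$ by a vector of norm at most $a$ is $(a/\sigma)$-GDP.
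- Post-processing preserves GDP.
- An adaptive composition of $\mu_k$-GDP steps is $(\sum_k\mu_k^2)^{1/2}$-GDP.
- $\mu$-GDP implies $(\alpha,\alpha\mu^2/2)$-RDP for all $\alpha>1$.

For $K\ge2$, $H_K$ is strictly increasing on $[0,1]$, since $H_K(e^{-2u})=\tanh(Ku)/\tanh u$ decreases in $u>0$.

## III. Contraction from Noise and Projection

### A. Observations on a Single Node

Suppose a node receives the aggregate $x$. The noisy vector $W=x+\sigma Z$ typically has length at least about $\sigma\sqrt d$. Outside the ball, $\Pi'(W)$ has norm $1/|W|$. Two nearby aggregates that receive the same noise are therefore usually brought much closer together.

With positive probability, however, both noisy vectors lie inside the ball. Their distance is then unchanged, and the next layer may multiply it by $\gamma>1$. Shared noise thus gives contraction only on average.

### B. Core Idea

Privacy depends only on output laws, so we may choose any coupling. Let $P_x$ be the law of $\Pi(x+\sigma Z)$ and write $Pf(x)=\int f\,dP_x$. We measure contraction through test functions, and Lemma 1 in Appendix B converts these measures into couplings.

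**Definition 1 (Contraction coefficients).** For $b\in(0,\infty]$, let $\kappa_\infty$ and $\kappa_2$ be the smallest constants such that
$$|\nabla Pf(x)|\le\kappa_\infty\int|\nabla f|\,dP_x,\qquad |\nabla Pf(x)|\le\kappa_2\Big(\int|\nabla f|^2dP_x\Big)^{1/2}$$
for all $f\in C_c^\infty(\mathbb R^d)$ and all $|x|\le b$.

These coefficients depend only on $(\sigma,d,b)$. They govern almost-sure and mean-square contraction, respectively. The chain rule and Cauchy–Schwarz give $\kappa_2\le\kappa_\infty\le1$.

## IV. Private GNNs without Contractiveness

**Security model.** As in [2], the adversary sees $X^{(K)}$ and no intermediate embedding. We take $X^{(0)}$ to be public. Private node features are regarded as part of $G$ and enter through the layers.

**Definition 2 (Layer class).** For $\gamma,\Delta>0$ and $b\in(0,\infty]$, the class $\mathcal M(\gamma,\Delta,b)$ consists of all mechanisms (2), on any number of nodes, such that for all $X,Y\in B^n$:

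1. $\|\mathrm{MP}_{G,k}(X)-\mathrm{MP}_{G,k}(Y)\|\le\gamma\|X-Y\|$ for $k\ge2$;
2. $\|\mathrm{MP}_{G,k}(X)-\mathrm{MP}_{G',k}(X)\|\le\Delta$ for adjacent $G,G'$;
3. every row of $\mathrm{MP}_{G,k}(X)$ has norm at most $b$.

The hypotheses of [2, Theorem 3] correspond to $\gamma<1$ and $b=\infty$. Any finite $b$ can be enforced by clipping rows before the noise, which increases neither $\gamma$ nor $\Delta$. On graphs of bounded degree, standard layers need no such clipping:

- *Sum aggregation.* For $X\mapsto AX$ on undirected graphs of degree at most $D$, one can take $\gamma=b=D$, and $\Delta=\sqrt2$ at the edge level.
- *The CARIBOU layer.* This is $X\mapsto C_{\mathsf L}(\alpha_1\hat AX+\alpha_2\mathsf{Mean}(X))+\beta X^{(0)}$, where $\hat A$ is the symmetrically normalized adjacency matrix with self-loops and $\alpha_1+\alpha_2=1$. One can take $\gamma=C_{\mathsf L}$. Bounding row sums gives $b=C_{\mathsf L}\sqrt{(D_{\max}+1)/(D_{\min}+1)}+\beta$. Our results allow $C_{\mathsf L}\ge1$.

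## V. Convergent Privacy Analysis

We first estimate the contraction coefficients and state the improved guarantee. We then give the exact threshold and the lower bounds. The proofs are in Appendices A–D.

### A. Convergent Privacy for Lipschitz Layers

**Proposition 1.** *Let $s=\sigma\sqrt{d-2}$ and $\lambda=\frac1d\mathbb E\operatorname{tr}\Pi'(\sigma Z)$.*

*(a) If $b<\infty$, then $\kappa_\infty<1$ and*
$$\kappa_\infty\le\bar\kappa:=\frac{b+\sqrt{b^2+4s^2}}{2s^2}.$$

*(b) For every $b\in(0,\infty]$, we have $\kappa_2<1$ and*
$$\frac{1-d^{-1/2}}{\max\{1,\sigma\sqrt d\}}\le\lambda\le\kappa_2\le\frac1s.$$

**Theorem 1 (Main privacy guarantee).** *Let $\rho=\min\{1,\gamma\kappa_\infty\}$. Every $K$-layer mechanism in $\mathcal M(\gamma,\Delta,b)$ is $\frac\Delta\sigma\sqrt{H_K(\rho)}$-GDP. Hence, for every $\alpha>1$, it satisfies*
$$\Big(\alpha,\ \frac{\alpha\Delta^2}{2\sigma^2}H_K(\rho)\Big)\text{-RDP}.$$
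*If $\rho<1$, this budget is at most $\frac{\alpha\Delta^2}{2\sigma^2}\frac{1+\rho}{1-\rho}$ for all $K$ and $n$. For finite $b$, we have $\rho<1$ whenever $\gamma\le1$, and also whenever*
$$\gamma(\gamma+b)<(d-2)\sigma^2 .$$

For $\gamma<1$, Theorem 1 is never weaker than (1). It is strictly stronger if $b<\infty$ and $K\ge2$. It also gives a closed-form calibration.

**Corollary 1 (Noise calibration).** *Let $b<\infty$ and $\mu>0$. If*
$$\sigma\ge\frac\Delta\mu+\sqrt{\frac{\gamma(\gamma+b)}{d-2}},$$
*then every mechanism in $\mathcal M(\gamma,\Delta,b)$ is $\mu$-GDP at every depth.*

The first term is the Gaussian-mechanism calibration for one layer. The second pays for all other layers and vanishes as $d\to\infty$.

### B. The Exact Threshold and Tightness

Let $\mathrm{KL}_K$ be the supremum, over $K$-layer mechanisms in $\mathcal M(\gamma,\Delta,b)$ and adjacent graphs, of the Kullback–Leibler divergence between the outputs. Let $\mu_K^*$ be the smallest GDP parameter valid for all these mechanisms.

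**Theorem 2 (Threshold for convergent privacy).** *Let $b\in(0,\infty]$ and $\rho=\min\{1,\gamma\kappa_2\}$. For every $K$,*
$$\kappa_2^2\,\frac{\Delta^2}{2\sigma^2}H_K(\rho)\le\mathrm{KL}_K\le\frac{\Delta^2}{2\sigma^2}H_K(\rho).\tag{3}$$

*(i) If $\gamma\kappa_2<1$, there are $\alpha>1$ and $\epsilon<\infty$ such that every mechanism in the class is $(\alpha,\epsilon)$-RDP at every depth.*

*(ii) If $\gamma\kappa_2\ge1$, then for every $\epsilon<\infty$ and $\delta<1$, some mechanism in the class is not $(\epsilon,\delta)$-DP.*

The critical Lipschitz constant is therefore $\gamma^*=1/\kappa_2$. By Proposition 1(b), $\gamma^*>1$ and
$$\gamma^*=\big(1+O(d^{-1/2})\big)\max\{1,\sigma\sqrt d\},$$
uniformly in $\sigma$ and $b$. Theorem 2 allows $b=\infty$, so it needs no bound on the rows.

**Theorem 3 (Tightness).** *For all parameters,*
$$(\mu_K^*)^2\ge\Big(1-\frac1d\Big)\frac{\Delta^2}{\sigma^2}H_K(\min\{1,\gamma\lambda\}).$$
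*Suppose that $d\to\infty$, $(1+b)/(\sigma\sqrt d)\to0$ and $\gamma/(\sigma\sqrt d)\to r\in[0,\infty]$. Then, for each $K$,*
$$\frac{\sigma\mu_K^*}{\Delta}\longrightarrow\sqrt{H_K(\min\{1,r\})}.$$

In this limit Theorem 1 is exact. At $r=0$, $K$ layers cost as much as one. For $r\ge1$, composition cannot be improved.

### C. Edge-Level Privacy of Sum Aggregation

The lower bounds above use a global readout, as does the $\mathsf{Mean}$ term in CARIBOU. The transition also occurs for purely local layers.

**Theorem 4.** *Consider directed graphs with in-degrees at most $1$ and out-degrees at most $D$, adjacent if they differ in one edge. Let every layer sum over in-neighbors.*

*(i) If $D+\sqrt D<(d-2)\sigma^2$, the GDP parameter is bounded uniformly in $K$ and $n$.*

*(ii) If $D>\dfrac{(2+(d+2)\sigma^2)^3}{(d-1)^2\sigma^4}$, then for every $K\ge2$ there are adjacent forests whose outputs have KL divergence $\Omega(K)$ and total variation distance $1-O(1/K)$. The constants depend only on $D,d,\sigma$.*

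Both conditions place the transition at $D=(1+o(1))d\sigma^2$ when $d$ and $d\sigma^2$ tend to infinity.

## VI. Numerical Evaluation

We use the normalization of the noise-scaling study in [2]: $\Delta=1$, $\alpha=6$, $\epsilon=4$ and $\delta=0.001$. Composition then requires $\sigma\approx1.07$ for one layer and $\sigma\approx12.11$ for 128 layers. Table II evaluates Theorem 1 with $b=2$ and the estimate $\kappa_\infty\le\bar\kappa$. The entries come from the formulas and involve no training.

**Table II. Noise scale sufficient at every depth, rounded up.**

| $\gamma$ | Bound (1) | Theorem 1, $d=16$ | Theorem 1, $d=64$ |
|---|---|---|---|
| 0.9 | 4.67 | 1.34 | 1.20 |
| 1 | not applicable | 1.37 | 1.21 |
| 2 | not applicable | 1.62 | 1.33 |

> **Takeaway.** In this setting, unlimited depth needs only moderately more noise than a single layer, even for expansive layers.

## VII. Future Works and Discussions

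*Utility.* The contraction that protects privacy also attenuates signals from distant nodes. Our results reduce the noise needed by a given architecture, but we make no claim about its accuracy.

*Remaining gaps.* For $1/\kappa_\infty\le\gamma<1/\kappa_2$, we prove convergent RDP of some order. We do not determine which orders converge. Our lower bounds also let the graph grow with the depth, so better bounds are possible for small graphs.

## VIII. Related Works

**Differentially private GNNs.** GAP [1] perturbs sum aggregation and accounts for it by composition. CARIBOU [2] is the closest work to ours. Wei, Chien and Li [9] obtain convergent privacy for contractive graph diffusions with Laplace noise.

**Privacy amplification by iteration.** This technique was introduced in [10] and shown to give convergent bounds on bounded domains in [4]. Our shift schedule and the function $H_K$ come from Bok, Su and Altschuler [3]. The use of general couplings in such arguments is due to Balle et al. [11] and Altschuler and Chewi [12], and our interpolation step adapts their methods. Maps that may expand distances are treated in [5], [6], [13], with bounds depending on the diameter. Hu et al. [14] show that bounding the support of a Gaussian mechanism improves per-instance privacy for a single release.

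**Contraction and reconstruction.** Wasserstein contraction of a kernel is Ollivier's coarse curvature [15]. Its duality with gradient estimates, of which Lemma 1 is an instance, is due to Kuwada [16]. Our direction-then-length construction is an infinitesimal Knothe–Rosenblatt transport in polar coordinates. Theorem 4 uses the second-moment argument of Kesten and Stigum [17]. Baranwal [18] relates their threshold to the statistical value of depth in message passing.

## IX. Conclusion

Convergent privacy does not require contractive layers, because noise and node-wise projection supply their own contraction. Quantifying it yields a smaller privacy budget, a calibration valid for every Lipschitz constant, and the exact point at which convergence fails.

## Appendix

### A. Proof of Proposition 1

Fix a unit vector $e$ and $f\in C_c^\infty(\mathbb R^d)$. Write $W=x+\sigma Z=RY$, where $R=|W|$ and $Y\in\mathbb S$. In this subsection, $\perp$ denotes the component orthogonal to the current point of the sphere.

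**Proof of (b).** The operator norm of $\Pi'(w)$ is $\min\{1,|w|^{-1}\}$ almost everywhere. The chain rule and Cauchy–Schwarz give
$$\kappa_2^2\le\sup_x\mathbb E\min\{1,|x+\sigma Z|^{-2}\}.$$
The superlevel sets of $w\mapsto\min\{1,|w|^{-2}\}$ are centered balls. By Anderson's inequality, the supremum is attained at $x=0$. Its value is less than $1$ and at most $\mathbb E|\sigma Z|^{-2}=s^{-2}$. The same argument gives $\mathbb ER^{-2}\le s^{-2}$ for every $x$.

Taking $x=0$ and $f(w)=\langle e,w\rangle$ near $B$ gives $\kappa_2\ge\lambda$. Next, $\operatorname{tr}\Pi'(w)\ge(d-1)/\max\{1,|w|\}$. Since $\mathbb E|Z|\le\sqrt d$ and $\operatorname{Var}|Z|\le1$,
$$\mathbb E\max\{1,\sigma|Z|\}\le\max\{1,\sigma\sqrt d\}+\sigma\le(1+d^{-1/2})\max\{1,\sigma\sqrt d\}.$$
Jensen's inequality now gives the lower bound on $\lambda$. ∎

**Proof that $\kappa_\infty\le\bar\kappa$.**

*Step 1: differentiation in polar coordinates.* Put $t=\langle x,Y\rangle$. Given $Y$, the radius has density
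$$\pi_t(r)\propto r^{d-1}e^{-(r-t)^2/(2\sigma^2)},\qquad r>0.$$
Define the following functions of $t$:
$$m=\int r^{-1}\pi_t(r)\,dr,\qquad\bar r=\int r\,\pi_t(r)\,dr,\qquad h=\frac{\bar r}{d\sigma^2}.$$
Let $F(y,t)=\int f((r\wedge1)y)\pi_t(r)\,dr$. This function is smooth, and $Pf(x)=\mathbb EF(Y,\langle x,Y\rangle)$.

With $Z$ fixed, the derivative of $Y$ with respect to $x$ in direction $e$ is $e_\perp/R$. We may differentiate under the expectation. Indeed, as $x$ runs over a segment, $W$ almost surely avoids $0$, and $\mathbb ER^{-2}\le s^{-2}$ bounds the difference quotients in $L^2$. Conditioning on $Y$ then replaces $1/R$ by $m$, so
$$\partial_ePf(x)=\mathbb E\Big[m\langle\nabla_yF,e_\perp\rangle+\big(\langle e,Y\rangle+m\langle x,e_\perp\rangle\big)\,\partial_tF\Big].\tag{4}$$
Here $\nabla_yF=\int(r\wedge1)\nabla f((r\wedge1)y)\pi_t(r)\,dr$.

*Step 2: the radial term.* Let $\tau(r)=\int_0^r(\bar r-u)\pi_t(u)\,du$. This function is nonnegative and vanishes at $0$ and $\infty$. Since $\partial_t\pi_t=(r-\bar r)\pi_t/\sigma^2=-\tau'/\sigma^2$, integration by parts gives
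$$\partial_tF=\sigma^{-2}\int_0^1\langle\nabla f(ry),y\rangle\,\tau(r)\,dr.$$
The function $J(r)=(\bar r/d)\,r\pi_t(r)-\tau(r)$ also vanishes at $0$ and $\infty$, and
$$J'(r)=r\pi_t(r)\,[1+h(t-r)].$$
The bracket decreases in $r$, so $J$ first increases and then decreases. Hence $J\ge0$. It follows that
$$g(r):=\mathbf 1_{\{r<1\}}\frac{\tau(r)}{\sigma^2\pi_t(r)}\in[0,h].$$
Substituting into (4), we obtain $\partial_ePf(x)=\mathbb E\langle\nabla f(\Pi(W)),v\rangle$, where
$$v=(R\wedge1)\,m\,e_\perp+g(R)\big(\langle e,Y\rangle+m\langle x,e_\perp\rangle\big)Y.\tag{5}$$
It remains to show that $|v|\le\bar\kappa$ always.

*Step 3: bounds on $m$ and $h$.* Put $I_j=\int_0^\infty r^je^{-(r-t)^2/(2\sigma^2)}dr$ and $q_j=I_{j+1}/I_j$. By Cauchy–Schwarz, $q_j$ is nondecreasing in $j$. Integration by parts gives $q_j-t=j\sigma^2/q_{j-1}$ for $j\ge1$. Therefore $q_{d-2}(q_{d-2}-t)\ge s^2$, and
$$q_d\ge q_{d-2}\ge\tfrac12\big(t+\sqrt{t^2+4s^2}\big).$$
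Since $m=1/q_{d-2}$ and $h=q_{d-1}/(d\sigma^2)=1/(q_d-t)$,
$$m\le\bar m:=\frac{\sqrt{t^2+4s^2}-t}{2s^2},\qquad h\le\bar h:=\frac{\sqrt{t^2+4s^2}+t}{2s^2}.$$
Note that $\bar m\bar h=s^{-2}$.

*Step 4: the bound on $v$.* The two terms of (5) are orthogonal, and $(|\langle e,Y\rangle|,|e_\perp|)$ is a unit vector. Thus $|v|$ is at most the operator norm of
$$\begin{pmatrix}\bar h&|x_\perp|/s^2\\0&\bar m\end{pmatrix}.$$
Using $t^2+|x_\perp|^2=|x|^2$, this norm equals
$$\frac12\sqrt{(\bar h+\bar m)^2+\frac{|x_\perp|^2}{s^4}}+\frac12\sqrt{(\bar h-\bar m)^2+\frac{|x_\perp|^2}{s^4}}=\frac{\sqrt{|x|^2+4s^2}+|x|}{2s^2}\le\bar\kappa.\qquad∎$$

**Proof that $\kappa_\infty<1$.** Let $p_x$ be the density of $W$. For $y\in\mathbb S$, put
$$\omega_x(y)=\int_1^\infty p_x(ry)r^{d-1}dr,\qquad\omega_x^-(y)=\int_1^\infty p_x(ry)r^{d-2}dr<\omega_x(y).$$
The measure $P_x$ has density $p_x$ inside $B$ and surface density $\omega_x$ on $\mathbb S$. By the chain rule,
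$$\partial_ePf(x)=\int_Bp_x\langle\nabla f,e\rangle+\int_{\mathbb S}\omega_x^-\langle\nabla f,e_\perp\rangle.$$
On the sphere, $\langle e,y\rangle$ has gradient $e_\perp$ and Laplacian $-(d-1)\langle e,y\rangle$. The divergence theorem on $B$, followed by integration by parts on $\mathbb S$, gives
$$\int_B\langle\nabla f,e\rangle=\int_{\mathbb S}f\,\langle e,y\rangle=\frac1{d-1}\int_{\mathbb S}\langle\nabla f,e_\perp\rangle.$$
Hence, for every $\eta>0$,
$$\partial_ePf(x)=\int_B(p_x-\eta)\langle\nabla f,e\rangle+\int_{\mathbb S}\Big(\omega_x^-+\frac\eta{d-1}\Big)\langle\nabla f,e_\perp\rangle.$$
For $|x|\le b<\infty$, compactness shows that $p_x$ on $B$, and $\omega_x$ and $\omega_x-\omega_x^-$ on $\mathbb S$, are bounded above and below by positive constants. So there are $\eta,\eta'>0$, independent of $x$, such that
$$0\le p_x-\eta\le(1-\eta')p_x,\qquad\omega_x^-+\frac\eta{d-1}\le(1-\eta')\omega_x.$$
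Therefore $\kappa_\infty\le1-\eta'$. ∎

### B. Proof of the Upper Bounds in Section V

**Lemma 1 (Coupling).** *Let $p\in\{2,\infty\}$ and $|x|,|x'|\le b$. There is a coupling $(Y,Y')$ of $P_x$ and $P_{x'}$, depending measurably on $(x,x')$, with $\|Y-Y'\|_{L^p}\le\kappa_p|x-x'|$.*

*Proof.* Put $x_t=x+t(x'-x)$ and $\nu_t=P_{x_t}$, and let $p'$ be conjugate to $p$. For $\zeta\in C_c^\infty((0,1)\times\mathbb R^d)$, the derivative of $t\mapsto\int\zeta(t,\cdot)\,d\nu_t$ integrates to zero. Definition 1 therefore gives
$$\Big|\iint\partial_t\zeta\,d\nu_t\,dt\Big|\le\kappa_p|x-x'|\,\|\nabla\zeta\|_{L^{p'}(\nu_tdt)}.$$
By Hahn–Banach and $L^p$ duality, there is a vector field $v$ with $\|v\|_{L^p(\nu_tdt)}\le\kappa_p|x-x'|$ that solves $\partial_t\nu_t+\operatorname{div}(v_t\nu_t)=0$ in distributions.

By [19, Theorem 8.3.1], a weakly continuous solution of this equation with finite $r$-th moments satisfies
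$$W_r(\nu_0,\nu_1)\le\int_0^1\|v_t\|_{L^r(\nu_t)}\,dt,\qquad1<r<\infty,$$
where $W_r$ is the Wasserstein distance. For $p=2$, take $r=2$. For $p=\infty$, let $r\to\infty$ and take a weak limit point of the optimal couplings on the compact set $B^2$.

The couplings satisfying the bound form a nonempty compact set, with closed graph in $(x,x')$. The Kuratowski–Ryll-Nardzewski theorem provides a Borel selection. ∎

For a matrix $M$ with rows of norm at most $b$, let $Q_M$ be the law of $\Pi(M+\sigma Z)$. Apply Lemma 1 independently to each row. This gives a coupling $\Gamma_{M,\tilde M}$ of $Q_M$ and $Q_{\tilde M}$ under which the Frobenius distance has $L^p$ norm at most $\kappa_p\|M-\tilde M\|$.

**The interpolation.** Fix $p\in\{2,\infty\}$, $\rho=\min\{1,\gamma\kappa_p\}$, and adjacent graphs $G,G'$. Following [3], set
$$a_k=\Delta\rho^{K-k}\frac{\sum_{j<K}\rho^j}{\sum_{j<K}\rho^{2j}},\qquad w_0=0,\qquad w_k=\rho w_{k-1}+\Delta-a_k.$$
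Then $\sum_ka_k^2=\Delta^2H_K(\rho)$ and $\rho^{K-k}w_k=\sum_{i\le k}\rho^{K-i}(\Delta-a_i)$. The last sum vanishes at $k=K$. Because $a_i$ is nondecreasing, its terms are first nonnegative and then nonpositive. Thus $w_k\ge0$ and $w_K=0$. Put
$$\theta_k=\frac{a_k}{\rho w_{k-1}+\Delta}\in(0,1].$$
We have $\theta_K=1$ and $\sum_k\theta_k^2\le H_K(\rho)$. Also $\gamma\kappa_pw_k=\rho w_k$, since all $w_k$ vanish when $\rho=1$.

Define two experiments, with laws $\mathbb P_0$ and $\mathbb P_1$. Both start from $X_0=\tilde X_0=X^{(0)}$. Round $k$ proceeds as follows.

1. Compute $M=\mathrm{MP}_{G,k}(X_{k-1})$ and $M'=\mathrm{MP}_{G',k}(\tilde X_{k-1})$. Put $A_k=\theta_k(M-M')$ and $\tilde M=M'+A_k$. By convexity, the rows of $\tilde M$ have norm at most $b$.
2. Draw $\xi_k\sim\mathcal N(0,\sigma^2I)$ under $\mathbb P_0$, and $\xi_k\sim\mathcal N(A_k,\sigma^2I)$ under $\mathbb P_1$.
3. Set $\tilde X_k=\Pi(M'+\xi_k)$. Draw $X_k$ from the conditional law under $\Gamma_{M,\tilde M}$ of the first coordinate, given that the second is $\tilde X_k$. Both experiments use the same measurable version of this kernel.

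The experiments differ only in step 2. Under $\mathbb P_0$, the sequence $\tilde X_k$ is the mechanism on $G'$. Under $\mathbb P_1$, the pair $(X_k,\tilde X_k)$ has law $\Gamma_{M,\tilde M}$ given the past, so $X_k$ is the mechanism on $G$.

We claim that, in $L^p(\mathbb P_1)$,
$$\|X_k-\tilde X_k\|_{L^p}\le\kappa_pw_k,\qquad\|A_k\|_{L^p}\le a_k.\tag{6}$$
The first bound holds at $k=0$. If it holds at $k-1$, Definition 2 gives $\|M-M'\|_{L^p}\le\rho w_{k-1}+\Delta$. For $k=1$, this uses only the sensitivity. Consequently $\|A_k\|_{L^p}\le a_k$ and $\|M-\tilde M\|_{L^p}\le w_k$, and the coupling gives the first bound at $k$.

In particular, $\tilde X_K=X_K$ almost surely under $\mathbb P_1$. The two output laws are therefore images of $\mathbb P_0$ and $\mathbb P_1$ under the same map $\tilde X_K$.

**Proof of Theorem 1.** Take $p=\infty$. In step 2, replace the mean $A_k$ by its projection onto the ball of radius $a_k$. By (6), this does not change $\mathbb P_1$. Round $k$ is now $(a_k/\sigma)$-GDP for every history. Composition and post-processing give the parameter $\sigma^{-1}(\sum_ka_k^2)^{1/2}=\frac\Delta\sigma\sqrt{H_K(\rho)}$.

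For finite $b$, Proposition 1(a) gives $\rho<1$ when $\gamma\le1$. Now put $\sigma_0=\sqrt{\gamma(\gamma+b)/(d-2)}$. Substitution shows that $\gamma\bar\kappa=1$ at $\sigma=\sigma_0$. The product $\sigma\bar\kappa$ decreases in $\sigma$. Thus $\rho\le\gamma\bar\kappa\le\sigma_0/\sigma<1$ whenever $\sigma>\sigma_0$. ∎

**Proof of Corollary 1.** By the last inequality, the squared GDP parameter is at most
$$\frac{\Delta^2}{\sigma^2}\cdot\frac{\sigma+\sigma_0}{\sigma-\sigma_0}\le\frac{\Delta^2}{(\sigma-\sigma_0)^2}\le\mu^2.\qquad∎$$

**Proof of the upper bound in (3) and Theorem 2(i).** Take $p=2$. All expectations are under $\mathbb P_1$. Put $V=\sum_k\|A_k\|^2$. Then
$$\log\frac{d\mathbb P_1}{d\mathbb P_0}=N+\frac V{2\sigma^2},\qquad N=\sigma^{-2}\sum_k\langle A_k,\xi_k-A_k\rangle.$$
Since $\mathbb EN=0$, (6) and data processing give the upper bound in (3).

Suppose now that $\rho=\gamma\kappa_2<1$, and let $U_k=\|X_k-\tilde X_k\|^2$. Given the past, $U_k$ is a sum of independent variables in $[0,4]$, one per row. Its conditional mean is at most
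$$\kappa_2^2\big(\gamma\sqrt{U_{k-1}}+\Delta\big)^2\le\big(\rho\sqrt{U_{k-1}}+\Delta\big)^2\le\rho U_{k-1}+\frac{\Delta^2}{1-\rho}.$$
Choose $\eta>0$ with $(e^{4\eta}-1)/4\le\eta/\sqrt\rho$. By convexity, $e^{\eta u}\le1+\eta u/\sqrt\rho$ on $[0,4]$. Hence
$$\mathbb E[e^{\eta U_k}\mid\text{past}]\le Ce^{\eta\sqrt\rho\,U_{k-1}},\qquad C=\exp\frac{\eta\Delta^2}{\sqrt\rho\,(1-\rho)}.$$
Jensen's inequality and induction give $\mathbb Ee^{\eta U_k}\le C^{1/(1-\sqrt\rho)}$ for all $k$.

Let $H=(1+\rho)/(1-\rho)$ and $c=\eta/(2\gamma^2H)$. We have $V\le2\sum_k\theta_k^2(\gamma^2U_{k-1}+\Delta^2)$ and $\sum_k\theta_k^2\le H$. Convexity of the exponential gives
$$\mathbb Ee^{cV}\le C':=e^{\eta\Delta^2/\gamma^2}C^{1/(1-\sqrt\rho)}.$$
Choose $t>0$ with $2t^2+t\le c\sigma^2$. Conditioning round by round gives $\mathbb Ee^{2tN-2t^2V/\sigma^2}=1$. By Cauchy–Schwarz,
$$\mathbb E\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^t\le\Big(\mathbb Ee^{(2t^2+t)V/\sigma^2}\Big)^{1/2}\le\sqrt{C'}.$$
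The mechanism is therefore $(1+t,\frac{\log C'}{2t})$-RDP. These constants do not depend on $K$, $n$ or the layers. ∎

### C. Proof of the Lower Bounds in Section V-B

Fix $|x|<b$, a unit vector $e$, and $f\in C_c^\infty(\mathbb R^d)$ with $a:=\partial_ePf(x)>0$. Put
$$L^2=\int|\nabla f|^2dP_x,\qquad v=\operatorname{Var}_{P_x}f.$$
Both are positive because $a>0$.

**Lemma 2 (Gaussian limit).** *Let $K\ge1$ and $0<\rho<\min\{1,\gamma a/L\}$. For all large $n$, there are an $n$-node mechanism in $\mathcal M(\gamma,\Delta,b)$, two edge-adjacent graphs, and a statistic of $X^{(K)}$ whose laws on these graphs converge to $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ as $n\to\infty$, where*
$$\mu^2=\frac{a^2}v\Delta^2H_K(\rho).$$

*Proof.* Choose $\eta>0$ with $\rho(L+2\eta)/a\le\gamma$. Define
$$S_n(X)=n^{-1/2}\sum_u\big(f(X_u)-Pf(x)\big),$$
$$\mathcal A_n=\{X\in B^n:\ |S_n(X)|\le n^{1/4},\ \|\nabla S_n(X)\|\le L+\eta\}.$$
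For $X,X'\in\mathcal A_n$ at distance $z$, Taylor's theorem gives, with a constant $C_f>0$,
$$|S_n(X)-S_n(X')|\le\min\{(L+\eta)z+C_fz^2/\sqrt n,\ 2n^{1/4}\}.$$
Use the first bound when $z\le\eta\sqrt n/C_f$ and the second otherwise. For large $n$, this shows that $S_n$ is $(L+2\eta)$-Lipschitz on $\mathcal A_n$. By McShane's extension theorem and truncation, it extends to a function $T_n:B^n\to[-n^{1/4},n^{1/4}]$ with the same Lipschitz bound.

Let $\chi(G)=1$ if $G$ has an edge, and $\chi(G)=0$ otherwise. Give every row of $\mathrm{MP}_{G,k}(X)$ the value
$$x+\frac\vartheta{\sqrt n}e,\qquad\vartheta=\mathbf 1_{\{k\ge2\}}\frac\rho aT_n(X)+\Delta\chi(G).$$
These layers are $\gamma$-Lipschitz and have sensitivity at most $\Delta$. Their rows have norm at most $|x|+O(n^{-1/4})$, which is at most $b$ for large $n$. We compare the empty graph with a graph having one edge.

Given $\vartheta$, the next embeddings are independent with law $P_{x+\vartheta e/\sqrt n}$. Suppose $\vartheta=\vartheta_n\to\vartheta_\infty$. Since $Pf$ is smooth and $f$ is bounded, the Lindeberg theorem gives $S_n\Rightarrow\mathcal N(a\vartheta_\infty,v)$. Moreover,
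$$\|\nabla S_n\|^2=n^{-1}\sum_u|\nabla f(X_u)|^2\to L^2$$
in probability. Thus $\mathcal A_n$ has probability tending to one, and $T_n$ has the same limit as $S_n$.

Induction on $k$ now gives $T_n(X^{(k)})\Rightarrow Y_k$, where
$$Y_0=0,\qquad Y_k=\rho Y_{k-1}+a\Delta\chi(G)+\sqrt v\,\zeta_k$$
and the $\zeta_k$ are independent standard normals. The variable $Y_K$ is Gaussian with mean $a\Delta\chi(G)\sum_{j<K}\rho^j$ and variance $v\sum_{j<K}\rho^{2j}$. Dividing by its standard deviation proves the lemma. ∎

Data processing and weak lower semicontinuity of KL divergence give $\mathrm{KL}_K\ge\mu^2/2$. Threshold tests on the statistic give $\mu_K^*\ge\mu$. Finally, if the whole class is $(\epsilon,\delta)$-DP, the threshold $\mu/2$ gives
$$\Phi(\mu/2)\le e^\epsilon\Phi(-\mu/2)+\delta,\tag{7}$$
where $\Phi$ is the standard normal distribution function.

**Proof of the lower bound in (3) and Theorem 2(ii).** Since $\Pi$ is $1$-Lipschitz, the Gaussian Poincaré inequality gives $v\le\sigma^2L^2$. By Definition 1 and continuity in $x$, we can choose $x,e,f$ with $|x|<b$ and $a/L$ arbitrarily close to $\kappa_2$. Lemma 2 therefore supplies values of $\mu^2$ exceeding any number below
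$$\kappa_2^2\frac{\Delta^2}{\sigma^2}H_K(\min\{1,\gamma\kappa_2\}).$$
This proves the lower bound in (3). If $\gamma\kappa_2\ge1$, the displayed quantity is $\kappa_2^2\Delta^2K/\sigma^2$. For large $K$, (7) then fails. ∎

**Proof of Theorem 3.** Take $x=0$ and $f(w)=\langle e,w\rangle$ near $B$, so that $L=1$ and $a=\lambda$. Put $R=|Z|$, $U=\min\{\sigma R,1\}$ and $u_0=(\mathbb EU^2)^{1/2}$. Gaussian integration by parts and symmetry give
$$\lambda=\frac{\mathbb E[RU]}{\sigma d},\qquad v=\frac{u_0^2}d.$$
Both $R/(U+u_0)$ and $U^2-u_0^2$ are nondecreasing in $R$, and the latter has mean zero. By Chebyshev's association inequality, their product $R(U-u_0)$ has nonnegative mean. Hence
$$\frac{\sigma^2\lambda^2}v=\frac{(\mathbb E[RU])^2}{d\,u_0^2}\ge\frac{(\mathbb ER)^2}d\ge1-\frac1d.$$
Apply Lemma 2 and let $\rho\uparrow\min\{1,\gamma\lambda\}$. This proves the first assertion.

In the stated limit, Proposition 1 gives $\lambda\sigma\sqrt d\to1$ and $\bar\kappa\sigma\sqrt d\to1$. By continuity of $H_K$, this lower bound and Theorem 1 have the same limit. ∎

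### D. Proof of Theorem 4

Each node copies the embedding of its in-neighbor, or receives zero if it has none. Each embedding is copied at most $D$ times. We may therefore take $\gamma=\sqrt D$ and $b=\Delta=1$, and (i) follows from Theorem 1.

For (ii), put $\ell=(d-1)\sigma^2/(2+(d+2)\sigma^2)^{3/2}$. The hypothesis says that $D\ell^2>1$. Since $\ell<1$, we have $D\ge2$.

*Step 1: propagation along a path.* For bounded measurable $\psi$ on $(0,1]$, rotational symmetry defines $T\psi$ by
$$\int\psi(|y|)\,y\,dP_x(y)=(T\psi)(|x|)\,x,\qquad0<|x|\le1.$$
In polar coordinates, $(T\psi)(a)=\int_0^\infty\psi(r\wedge1)(r\wedge1)k(a,r)\,dr$, where
$$k(a,r)=\frac{r^{d-1}e^{-(r^2+a^2)/(2\sigma^2)}}{(2\pi\sigma^2)^{d/2}}\int_{\mathbb S}\frac{y_1\sinh(ray_1/\sigma^2)}a\,dy\ \ge0.$$
For $u\ge0$, we have $u\le\sinh u\le ue^u$. Thus $k(a,r)$ lies between $e^{-1/(2\sigma^2)}k_0(r)$ and $e^{r/\sigma^2}k_0(r)$, where $k_0$ is a positive multiple of $r^de^{-r^2/(2\sigma^2)}$. Since $\psi(r\wedge1)$ is constant for $r\ge1$, there is $C_0=C_0(d,\sigma)$ with
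$$\sup T\psi\le C_0\inf T\psi\qquad\text{for all }\psi\ge0.\tag{8}$$

We next show that $T1\ge\ell$. Let $\hat w$ be the component of $w$ orthogonal to $e$. Both inside and outside the ball,
$$\langle e,\Pi'(w)e\rangle\ge|\hat w|^2(1+|w|^2)^{-3/2}.$$
Take $w=ue+\sigma Z$ with $0\le u\le1$. Then $\mathbb E|\hat w|^2=(d-1)\sigma^2$. Under the law reweighted by $|\hat w|^2$, the mean of $|w|^2$ is $u^2+(d+2)\sigma^2$. Jensen's inequality gives $\mathbb E\langle e,\Pi'(w)e\rangle\ge\ell$. Integrating over $u\in[0,a]$ gives $(T1)(a)\ge\ell$.

Put $c_j=T^j1$ and $M_j=\sup c_j$. After $j$ steps along a path, an embedding $x$ has conditional mean $c_j(|x|)x$. Positivity of $T$ and (8) give
$$M_{j+1}\ge\ell M_j,\qquad\inf c_{j+1}\ge\ell M_j/C_0.\tag{9}$$

*Step 2: one independent test per level.* Let $G_1$ be the complete $D$-ary tree of depth $K-1$, directed away from its root. Let $v_1,v_2$ be two children of the root. Obtain $G_0$ by deleting the edge into $v_1$. For $0\le j\le K-2$, let $S_j^i$ be the sum of the final embeddings of the descendants of $v_i$ at distance $j$. Define
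$$U_j=\frac{\langle S_j^1,S_j^2\rangle}{(D^jM_j)^2}.$$
This statistic depends only on the noise added to nodes of depth $h$ at layer $K-j-1+h$, for $0\le h\le j+1$. These sets of noise variables are disjoint for different $j$. Hence the $U_j$ are independent under each graph.

*Step 3: moments.* Condition on the embedding of $v_i$ at layer $K-j$. At most $D^{j+h}$ ordered pairs of nodes in $S_j^i$ have their last common ancestor $h$ levels above them. Conditioning on that ancestor shows that each such pair has expected inner product at most $M_h^2$. By (9), the conditional mean of $|S_j^i|^2$ is at most
$$\sum_{h=0}^jD^{j+h}M_h^2\le C_1(D^jM_j)^2,\qquad C_1=\frac1{1-(D\ell^2)^{-1}}.$$
The two sums are independent given the embeddings of $v_1,v_2$ at layer $K-j$. Thus $\mathbb EU_j^2\le C_1^2$ under both graphs.

Under $G_0$, the sum $S_j^1$ is symmetric and independent of $S_j^2$, so $\mathbb EU_j=0$. Under $G_1$, condition on the root embedding $y\sim P_0$ at layer $K-j-1$. The two sums are then independent, each with mean $D^jc_{j+1}(|y|)y$. By (9),
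$$\mathbb EU_j\ge c:=(\ell/C_0)^2\int|y|^2dP_0(y)>0.$$

*Step 4: conclusion.* The sum $\sum_jU_j$ has mean zero under $G_0$ and mean at least $c(K-1)$ under $G_1$. Its variance is at most $C_1^2(K-1)$ under both. Chebyshev's inequality gives total variation distance $1-O(1/K)$.

Let $\delta_j$ be the total variation distance between the two laws of $U_j$. Cauchy–Schwarz gives $c\le2C_1\sqrt{\delta_j}$. By data processing, independence and Pinsker's inequality, the KL divergence between the outputs is at least
$$2\sum_j\delta_j^2\ge\frac{(K-1)c^4}{8C_1^4}.\qquad∎$$
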